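\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
{\bf \Large Approximation of the Set of Integrable Trajectories of Non-Contractive Control Systems with a Generic Free Term}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} A control system described by a Urysohn type integral equation is considered, with control functions from a closed ball of the space $L_2$. The term outside the integral is a contraction, but the kernel satisfies only Carath\'eodory and growth conditions, and the parameter $\lambda$ in front of the integral need not be small. Thus a control may generate many trajectories or none. It is proved that for every $\lambda$ outside a countable set and for a Baire generic free term from $L_2$, every bounded part of the set of trajectories is approximated by exact trajectories of a finite number of piecewise-constant controls. Sublinear and Volterra kernels have no exceptional values of $\lambda$. For systems which are affine in the control, generic approximation is proved for every $\lambda$, provided that the values of the piecewise-constant controls are not quantized. Examples show that exceptional free terms and exceptional values of $\lambda$ do occur, and that the first result fails if the free term is chosen generically in the space of continuous functions.

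\section{Introduction}

The set of trajectories of a control system describes everything that can be achieved with the available control resource. Attainable sets, integral funnels and optimal values are obtained from it (see, e.g. \cite{kra}, \cite{kur}). This set is rarely known explicitly, and so it has to be approximated. Internal approximations are of special interest, because each of their elements is a motion which the system can actually perform.

When the resource is spent in the course of the process, the control functions satisfy an integral constraint. Approximations of the attainable sets of ordinary differential equations under such constraints are constructed in \cite{gus3}, \cite{gus4}. Systems described by Urysohn type integral equations are treated in \cite{hus2}, \cite{hus3} in the class of continuous trajectories, and in \cite{hus7}, \cite{rob}, \cite{src} in the class of integrable ones. The closest result to the present paper is due to N.~Huseyin, A.~Huseyin and Guseinov \cite{src}. They prove that the set of $L_2$ trajectories of a control-affine system is the Hausdorff limit of the sets generated by explicit finite families of piecewise-constant controls.

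These results on integral equations rest on the contraction principle. In \cite{src} the data are Lipschitz continuous in the state, and their Lipschitz constants $\kappa_0,\kappa_1,\kappa_2$ satisfy
\begin{equation}\label{small}
6\left[\kappa_0^2+\lambda^2\kappa_1^2+\lambda^2\rho^2\kappa_2^2\mu(E)\right]<1,
\end{equation}
where $\rho$ is the control resource and $\mu(E)$ is the measure of the domain. This excludes multiple solutions, branching and resonance, which are typical for nonlinear integral equations and boundary value problems. It is natural to ask what remains of the approximation theorem when the parameter $\lambda$ is arbitrary.

Inequality \eqref{small} cannot simply be deleted: a trajectory may disappear under every perturbation of its control (Example \ref{ex1}). The usual genericity theorems do not settle the question either. Fort's theorem on essential fixed points \cite{for} requires a perturbation of the whole operator. Smale's version of Sard's theorem \cite{sma} requires differentiability and a finite index, whereas here the controls form an infinite-dimensional family. On infinite-dimensional domains Sard's theorem fails even for polynomials (see \cite{kup}, \cite{lrt}), and a $C^\infty$ map of rank at most one can cover the plane \cite{bat}. For ordinary differential equations with a terminal constraint, persistence of solvability under passage to piecewise-constant controls is obtained in \cite{bou} under a regularity assumption on the control.

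In this paper it is proved that the approximation theorem holds without \eqref{small} for a generic free term, all other data being fixed. The condition $\kappa_0<1$ on the term outside the integral is retained. The kernel is only assumed to be a Carath\'eodory function satisfying a growth condition, and it may be nonlinear in the control. Let $\lambda$ lie outside a countable set, and let an accuracy and a bound on the trajectories be given. Then the finite families of controls from \cite{src} attain this accuracy for an open and dense set of free terms in $L_2$ (Theorem \ref{th1}). For affine systems the same is proved for every $\lambda$, if the values of the piecewise-constant controls are left free (Theorem \ref{th2}). The second result also covers equality constraints, which are then satisfied exactly. It is essential in Theorem \ref{th1} that the functions are integrable and not continuous, and that the nonlinearity acts pointwise (Example \ref{ex3}).

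In the proof, a small and rapidly oscillating function with Gaussian distribution is added to the free term. In the limit the continuous kernel is replaced by an entire one. The smoothing effect of irregular additive terms is known in the uniqueness theory of differential equations (see \cite{cat}, \cite{gal}). Here it is used to obtain analyticity, and one has to take into account that the control can oscillate together with the free term. For affine systems analyticity gives an alternative. Either the regular points of the limit system are dense, and they produce stable trajectories of the original system, or there are no regular points, and a generic free term admits no trajectories at all.

Section 2 contains the conditions on the system and auxiliary propositions, including a Sard type statement for analytic maps of deficient rank. In Section 3 the averaged system is studied. The main results are formulated and proved in Section 4, and the examples are given in Section 5.

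\section{The System's Description}

Consider the control system
\begin{equation}\label{sys}
x(\xi)=y(\xi)+f(\xi,x(\xi))+\lambda\int_E K(\xi,s,x(s),u(s))\,ds,\qquad \xi\in E,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $\lambda\in\R$, and $E\subset\R^k$ is a compact set of Lebesgue measure $\mu(E)>0$. The function $y\in L_2(E;\R^n)$ is called the free term. The Euclidean norm is denoted by $|\cdot|$. For $\rho>0$ the set of admissible control functions is
\[
V_\rho=\{u\in L_2(E;\R^m):\ \|u\|_2\le\rho\}.
\]
The following conditions are assumed throughout.

\vspace{1mm}
\textbf{2.A.} The function $f(\cdot,x)$ is measurable for every $x$, $f(\cdot,0)\in L_2(E;\R^n)$, and for almost all (a.a.) $\xi$ the function $f(\xi,\cdot)$ is Lipschitz continuous with a constant $\kappa_0<1$.

\vspace{1mm}
\textbf{2.B.} The function $K(\cdot,\cdot,x,u)$ is measurable for every $(x,u)$, and $K(\xi,s,\cdot,\cdot)$ is continuous for a.a. $(\xi,s)$.

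\vspace{1mm}
\textbf{2.C.} There exist $a\in L_2(E\times E;[0,\infty))$ and $c\ge0$ such that for a.a. $(\xi,s)$ and all $(x,u)$
\[
|K(\xi,s,x,u)|\le a(\xi,s)\,(1+|x|+|u|)+c\,|x|\,|u|.
\]

The system is called affine if $K=K_1(\xi,s,x)+K_2(\xi,s,x)u$. Every system considered in \cite{src} is affine and satisfies 2.A--2.C. A function $x\in L_2(E;\R^n)$ which satisfies \eqref{sys} almost everywhere is called a trajectory generated by $u$. The set of all trajectories generated by all $u\in V_\rho$ is denoted by $\Z_\rho(y)$. It may be empty or unbounded.

Let us bring the system to a more convenient form. By 2.A, the map $x\mapsto x-f(s,x)$ has an inverse $\Psi(s,\cdot)$, which is measurable in $s$, has Lipschitz constant $(1-\kappa_0)^{-1}$, and satisfies $|\Psi(s,p)|\le(|f(s,0)|+|p|)/(1-\kappa_0)$. Put
\[
b(s)=1+|f(s,0)|+\|a(s,\cdot)\|_2+\|a(\cdot,s)\|_2,\qquad d\omega=b(s)^2ds .
\]
The measure $\omega$ is finite and has no atoms. We write $\cL$ for the space of vector functions which are square integrable with respect to $\omega$, and $\|\cdot\|$ for its norm. Division by $b$ is an isometry of $L_2$ onto $\cL$. In Sections 2 and 3 the free terms and the controls are divided by $b$, and the symbols $y$, $u$, $V_\rho$ are kept for the results. Set
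\[
H(\xi,s,p,u)=\frac{K\big(\xi,s,\Psi(s,b(s)p),b(s)u\big)}{b(\xi)\,b(s)^2},\qquad
G(z,u)(\xi)=\int_EH(\xi,s,z(s),u(s))\,d\omega(s).
\]
The substitution $x=\Psi(\cdot,b\,(y+w))$ turns \eqref{sys} into
\begin{equation}\label{red}
w=\lambda G(y+w,u).
\end{equation}
Let $W(y)$ be the set of solutions $w\in\cL$ of \eqref{red} generated by all $u\in V_\rho$.

The letter $C$ stands for constants which may change from line to line. With $g(\xi,s)=C\left[1+a(\xi,s)/(b(\xi)b(s))\right]$, Condition 2.C gives
\begin{equation}\label{gr}
|H(\xi,s,p,u)|\le g(\xi,s)(1+|p|+|u|)+C|p||u|\le g(\xi,s)(1+|p|)(1+|u|),
\end{equation}
and by the choice of $b$
\begin{equation}\label{rows}
\|g(\xi,\cdot)\|\le C,\qquad \|g(\cdot,s)\|\le C\qquad\mbox{for a.a. }\xi\mbox{ and }s.
\end{equation}
The first inequality in \eqref{gr} and the Cauchy--Schwarz inequality yield a constant $C_0$ such that
\begin{equation}\label{env}
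\|G(z,u)\|_\infty\le C_0(1+\|z\|)(1+\|u\|).
\end{equation}

A set $Z\subset\cL$ will be called equi-integrable if the family $\{|z|^2:z\in Z\}$ is uniformly integrable.

\begin{proposition}\label{comp}
The map $G:\cL\times\cL\to\cL$ is continuous. If $Z$ is equi-integrable and $r>0$, then $G(Z\times V_r)$ is precompact. If $\{y_j\}$ is equi-integrable and the sequence $w_j\in W(y_j)$ is bounded in $\cL$, then $\{w_j\}$ is bounded in $L_\infty$ and precompact in $\cL$.
\end{proposition}

\begin{proof}
By \eqref{gr}, \eqref{rows} and dominated convergence, $\hat H(s,p,u)=H(\cdot,s,p,u)$ is a Carath\'eodory function with values in the separable space $\cL$, and $\|\hat H(s,p,u)\|\le C(1+|p|)(1+|u|)$. Since $G(z,u)$ is the Bochner integral of $\hat H(s,z(s),u(s))$, its continuity follows from Vitali's theorem.

Let $l\ge1$. Lusin's theorem, applied to $s\mapsto\hat H(s,\cdot,\cdot)$, gives a compact set $E_l\subset E$ with $\omega(E\setminus E_l)\le1/l$ such that $\hat H$ is continuous on $E_l\times\{|p|\le l,\,|u|\le l\}$. The integral over $\{s\in E_l:|z(s)|\le l,\,|u(s)|\le l\}$ therefore lies in a compact set which depends only on $l$. The remaining part of $E$ has measure $O(1/l)$ uniformly on $Z\times V_r$. By the Cauchy--Schwarz inequality and equi-integrability, the integral over this part tends to zero uniformly as $l\to\infty$. Hence $G(Z\times V_r)$ is totally bounded.

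Finally, $\{w_j\}$ is bounded in $L_\infty$ by \eqref{env}. So $\{y_j+w_j\}$ is equi-integrable, and the previous statement applies.
\end{proof}

The next two propositions replace Sard's theorem. By \cite{bat}, the first of them has no $C^\infty$ analogue. Its proof follows the classical idea of separating points according to the dimension of the fibre. We use the following facts on finite-dimensional complex analytic sets (see \cite{chi}): a compact analytic subset of a domain is finite; the image of an analytic set under a proper holomorphic map is analytic (Remmert's theorem); a holomorphic map of a domain in $\mathbb C^j$ which has an isolated point in some fibre has rank $j$ somewhere.

\begin{proposition}\label{sard1}
Let $\Omega$ be an open subset of a separable complex Banach space, and let $\phi:\Omega\to\mathbb C^d$ be holomorphic with $\operatorname{rank}D\phi<d$ everywhere. Then $\phi(\Omega)\cap\R^d$ has Lebesgue measure zero in $\R^d$.
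\end{proposition}

\begin{proof}
For $q\in\Omega$ let $j(q)$ be the largest dimension of a finite-dimensional subspace $L$ such that $q$ is isolated in $\phi^{-1}(\phi(q))\cap(q+L)$. The rank assumption gives $0\le j(q)<d$.

Fix $q_0$, a corresponding subspace $L$ of dimension $j(q_0)$, and a closed complement $L'$ of $L$. Below $\ell\in L$ and $\ell'\in L'$. Since the spheres of $L$ are compact, there are $r,r'>0$ such that $q_0+\ell+\ell'\in\Omega$ for $\|\ell\|\le r$, $\|\ell'\|\le2r'$, and
\begin{equation}\label{sph}
|\phi(q_0+\ell+\ell')-\phi(q_0)|>r'\qquad\mbox{for }\|\ell\|=r,\ \|\ell'\|\le2r'.
\end{equation}
Let $q=q_0+\ell_1+\ell_1'$, where $\|\ell_1\|<r$, $\|\ell_1'\|<r'$, $|\phi(q)-\phi(q_0)|<r'$ and $j(q)=j(q_0)$. We claim that
\begin{equation}\label{slice}
\phi(q)\in\{\phi(q_0+\ell):\ \|\ell\|<r\}.
\end{equation}
One may assume that $\ell_1'\ne0$. Consider the analytic set
\[
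\mathcal A=\{(\ell,\tau)\in L\times\mathbb C:\ \|\ell\|<r,\ |\tau|<2,\ \phi(q_0+\ell+\tau\ell_1')=\phi(q)\}.
\]
By \eqref{sph}, its projection to the disc $|\tau|<2$ is proper. Hence this projection has finite fibres and an analytic image. The subspace $L+\mathbb C\ell_1'$ has dimension $j(q)+1$, so the point $(\ell_1,1)$ is not isolated in $\mathcal A$. Thus $\tau=1$ is not isolated in the image, and the image is the whole disc. It contains $\tau=0$, which proves \eqref{slice}.

Apply the Lindel\"of property to each of the sets $\{q:j(q)=j\}$. We obtain that $\phi(\Omega)$ is covered by countably many sets of the form appearing in \eqref{slice}. For each of them, $\{\ell:\|\ell\|<r,\ \phi(q_0+\ell)\in\R^d\}$ is a real analytic set, and so is a countable union of smooth manifolds (see \cite{bie}). On such a manifold the differential of $\phi$ takes values in $\R^d\cap D\phi(L)$. This is a proper subspace of $\R^d$, because $D\phi(L)$ is a proper complex subspace of $\mathbb C^d$. The classical Sard theorem completes the proof.
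\end{proof}

A map between real Banach spaces will be called entire if it extends to an everywhere defined holomorphic map between their complexifications.

\begin{proposition}\label{sard2}
Let $X$ and $\cV$ be separable real Banach spaces and let $\Phi:X\times\cV\to X$ be entire. Suppose that at every point $(z,v)$ the operator $D_z\Phi$ is Fredholm and the operator $D\Phi$ is not surjective. Then the range of $\Phi$ has empty interior.
\end{proposition}

\begin{proof}
Fix a point of $X\times\cV$. Let $P_0$ be a projection onto the kernel of $D_z\Phi$ at this point, and let $P_1$ be a projection onto its range along a subspace $Y$ of finite dimension $d\ge1$. By the inverse function theorem, $y_1=P_1\Phi(z,v)$ and $q=(P_0z,v)$ are holomorphic coordinates near this point. We let them range over a product of small balls, on which real points correspond to real points. In these coordinates $\Phi=y_1+\phi(y_1,q)$, where $\phi$ takes values in the complexification of $Y$.

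By assumption $\operatorname{rank}D_q\phi<d$ at real points. The minors of order $d$ are holomorphic, so the same is true at complex points. Proposition \ref{sard1}, applied for each real $y_1$, shows that the image of the real coordinate neighbourhood meets every translate of $Y$ in a set of $d$-dimensional measure zero.

Countably many such neighbourhoods cover $X\times\cV$. Let $M_i$ be their images and $Y_i$ the corresponding subspaces. The sets $M_i$ are Suslin sets, hence universally measurable. Given $y_0\in X$ and $\epsilon>0$, list bases of all $Y_i$ as $e_1,e_2,\ldots$, scaled so that $\sum_l\|e_l\|_X<\epsilon$. Let $t_l$ be independent and uniformly distributed on $[0,1]$. By Fubini's theorem, $y_0+\sum_lt_le_l$ belongs to each $M_i$ with probability zero. So the $\epsilon$-ball about $y_0$ is not contained in the range of $\Phi$.
\end{proof}

\section{The Averaged System}

For $\beta>0$ let $\varphi_\beta(p)=(2\pi\beta^2)^{-n/2}\exp\big(-\sum_ip_i^2/(2\beta^2)\big)$, and let $\gamma$ be the measure on $\R^n$ with density $\varphi_1$. Denote by $\cV=\cV_\beta$ the separable Hilbert space of measurable functions $v:E\times\R^n\to\R^m$ with finite norm $\|v^\sharp\|$, where
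\[
v^\sharp(s)=\Big(\int_{\R^n}|v(s,p)|^2e^{-3|p|^2/(4\beta^2)}dp\Big)^{1/2}.
\]
Let $\cV^0$ be the dense subspace of bounded functions which are continuously differentiable in $p$ with bounded derivative $\nabla_pv$. It contains the bounded controls $v(s,p)=u(s)$. For $z\in L_\infty$ and $v\in\cV$ put
\begin{align*}
F_\beta(z,v)(\xi)&=\int_E\int_{\R^n}H(\xi,s,p,v(s,p))\,\varphi_\beta(p-z(s))\,dp\,d\omega(s),\\
J_\beta(z,v)&=\int_E\int_{\R^n}|v(s,p)|^2\varphi_\beta(p-z(s))\,dp\,d\omega(s).
\end{align*}
Thus the controls of the averaged system are written in feedback form, and $z$ enters only through the Gaussian density. The quantity $J_\beta\in[0,\infty]$ is the consumed resource.

\begin{proposition}\label{hol}
(i) For fixed $v\in\cV$ the map $F_\beta(\cdot,v):L_\infty\to L_\infty$ is entire. Its derivative $T_\beta(z,v)$ extends to a Hilbert--Schmidt operator on $\cL$, which is an entire function of $z$. The operator $T_\beta(z,v)^2$ is compact on $L_\infty$.

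(ii) For an affine system, $F_\beta(z,v)=F_\beta(z,0)+A_\beta(z)v$ with a bounded linear operator $A_\beta(z):\cV\to L_\infty$. The maps $F_\beta$, $T_\beta$, $A_\beta$ are entire in $(z,v)$, and $F_\beta(L_\infty\times\cV)$ is a separable subset of $L_\infty$.
\end{proposition}

\begin{proof}
For $q$ in a bounded subset of $\mathbb C^n$, the function $\varphi_\beta(p-q)$ and each of its derivatives in $q$ are bounded by $Ce^{-7|p|^2/(16\beta^2)}$. Since $7/8>3/4$, it follows from \eqref{gr} and the Cauchy--Schwarz inequality that
\[
\int_{\R^n}H(\xi,s,p,v(s,p))\,\varphi_\beta(p-q)\,dp
\]
is entire in $q$. On bounded sets this integral and each of its derivatives are bounded by $Cg(\xi,s)(1+v^\sharp(s))$. By \eqref{rows}, the integral of this majorant in $s$ is essentially bounded in $\xi$, and the majorant is square integrable in $(\xi,s)$. Taylor's formula now gives the holomorphy of $F_\beta$ and $T_\beta$ in $z$. In the affine case both maps are affine in $v$, and the same bounds give the holomorphy stated in (ii).

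The same bounds show that for $z,z'$ in a bounded subset of $L_\infty$ and $h\in L_\infty$
\begin{equation}\label{lip}
\|F_\beta(z,v)-F_\beta(z',v)\|_\infty\le C\|(z-z')(1+v^\sharp)\|,\quad
\|T_\beta(z,v)h\|_\infty\le C\|h(1+v^\sharp)\|.
\end{equation}
Let $\{h_j\}$ be bounded in $L_\infty$. Then $\{T_\beta h_j\}$ is bounded in $L_\infty$ and has a subsequence converging in $\cL$. By \eqref{lip} and dominated convergence, $T_\beta^2h_j$ converges in $L_\infty$ along this subsequence. Similarly, in the affine case $F_\beta$ is continuous from $\{\|z\|_\infty\le M\}\times\cV$ to $L_\infty$ when the first factor carries the metric of $\cL$. This product is separable for every $M$, and so the range of $F_\beta$ is separable.
\end{proof}

We shall use the analytic Fredholm theorem \cite[Theorem VI.14]{ree}: if a holomorphic family of operators of the form identity plus compact, defined on a domain in $\mathbb C$, is invertible at one point, then it is invertible outside a set with no limit points in this domain.

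Let us define the exceptional values of $\lambda$. Fix a countable set $\mathcal U$ of bounded control functions which is dense in $\cL$. Put $\mathcal U_*=\{0\}$ if the system is affine, and $\mathcal U_*=\mathcal U$ otherwise. Let $\Sigma$ be the set of those $\lambda\in\R$ for which there is $u\in\mathcal U_*$ such that $I-\lambda T_\beta(0,u)$ is non-invertible on $\cL$ for every $\beta>0$.

The kernel is called sublinear if $K(\xi,s,x,u)/|x|\to0$ as $|x|\to\infty$ for a.a. $(\xi,s)$ and all $u$. It is called a Volterra kernel if $k=1$ and $K=0$ for $s>\xi$.

\begin{proposition}\label{res}
The set $\Sigma$ is at most countable. It has no finite limit points if the system is affine, and it is empty for sublinear and for Volterra kernels. If $\lambda\notin\Sigma$ and $u\in\mathcal U_*$, then there are arbitrarily small $\beta>0$ for which $I-\lambda T_\beta(0,u)$ is invertible.
\end{proposition}

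\begin{proof}
If $\lambda\in\Sigma$, then $1/\lambda$ is an eigenvalue of one of the compact operators $T_1(0,u)$, $u\in\mathcal U_*$. This gives the first two statements. The kernel of $T_\beta(0,u)$ equals
\[
\beta^{-2}\int_{\R^n}H(\xi,s,p,u(s))\,p^{\top}\varphi_\beta(p)\,dp
=\beta^{-1}\int_{\R^n}H(\xi,s,\beta\theta,u(s))\,\theta^{\top}d\gamma(\theta).
\]
In the sublinear case the right-hand side and dominated convergence show that $T_\beta(0,u)\to0$ in the Hilbert--Schmidt norm as $\beta\to\infty$. In the Volterra case $T_\beta(0,u)$ is a Volterra operator with a square integrable kernel, and so has no nonzero eigenvalues. Finally, the left-hand side defines a holomorphic family of Hilbert--Schmidt operators in the sector $|\arg\beta|<\pi/4$. The last statement follows from the analytic Fredholm theorem.
\end{proof}

Now we relate $F_\beta$ to $G$. For $N=1,2,\ldots$ divide $E$ into finitely many measurable sets of diameter at most $1/N$. Since $\omega$ has no atoms, there is a function $\theta_N:E\to\R^n$ which has distribution $\gamma$ on each of these sets of positive measure, with respect to the normalized restriction of $\omega$. The sequence $\{\theta_N\}$ is equi-integrable, and
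\[
\|\theta_N\|=\vartheta:=(n\,\omega(E))^{1/2}.
\]

\begin{proposition}\label{aver}
Let $z\in L_\infty$, and let $z_N-z-\beta\theta_N\to0$ in $\cL$ along some sequence $N\to\infty$.

(i) If $u_N-\chi(\cdot,\theta_N(\cdot))\to0$ in $\cL$, where $\chi(s,\theta)$ is a bounded Carath\'eodory function, then
\[
G(z_N,u_N)\to F_\beta(z,v),\qquad \|u_N\|^2\to J_\beta(z,v),\qquad\mbox{where }\ v(s,p)=\chi\Big(s,\frac{p-z(s)}{\beta}\Big).
\]

(ii) If the system is affine and $u_N\in V_\rho$, then a subsequence of $G(z_N,u_N)$ converges to $F_\beta(z,v)$ for some $v\in\cV$.
\end{proposition}

\begin{proof}
The sequence $(\theta_N,z_N,u_N)$ is bounded in $\cL$. By the fundamental theorem on Young measures \cite{bal}, there are a subsequence and a measurable family of probability measures $\nu_s(d\theta,dp,du)$ such that
\[
\int_E\psi(s,\theta_N,z_N,u_N)\,d\omega\to\int_E\int\psi(s,\theta,p,u)\,d\nu_s\,d\omega
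\]
for every Carath\'eodory function $\psi$ for which the integrands on the left are uniformly integrable. Testing with bounded continuous functions $\psi_1(s)\psi_2(\theta)$ shows that the $\theta$-marginal of $\nu_s$ is $\gamma$. Testing with $\min\{1,|p-z(s)-\beta\theta|\}$ shows that $\nu_s$ is concentrated on $p=z(s)+\beta\theta$.

Since $\{z_N\}$ is equi-integrable, the functions $(1+|z_N|)(1+|u_N|)$ are uniformly integrable. So one can take for $\psi$ the scalar product of $H(\cdot,s,p,u)$ with any element of $\cL$. This gives
\begin{equation}\label{ym}
G(z_N,u_N)\to\int_E\int H(\cdot,s,z(s)+\beta\theta,u)\,d\nu_s\,d\omega(s)
\end{equation}
weakly, and by Proposition \ref{comp} also strongly.

In case (i) the measure $\nu_s$ is concentrated on $u=\chi(s,\theta)$. The limit in \eqref{ym} is then $F_\beta(z,v)$, and the choice $\psi=|u|^2$ gives the limit of the norms. These limits do not depend on the subsequence, so the whole sequence converges.

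In case (ii) let $\chi(s,\theta)$ be the conditional mean of $u$ given $(s,\theta)$, and define $v$ by the same formula. Since $H$ is affine in $u$, the limit in \eqref{ym} is again $F_\beta(z,v)$. Testing with truncations of $|u|^2$ and using Jensen's inequality, we get $J_\beta(z,v)\le\rho^2$. As $z$ is bounded, $e^{-3|p|^2/(4\beta^2)}\le C\varphi_\beta(p-z(s))$. Hence $v\in\cV$.
\end{proof}

\begin{definition}\label{stab}
Let $\cO\subset\cL$ be open. Denote by $\cS(\cO)$ the set of free terms $y$ with $W(y)\cap\cO\ne\emptyset$. Denote by $\cT(\cO)$ the set of free terms $y$ for which there are $d\ge0$, functions $u_0,\ldots,u_d\in\cL$ and $\eta>0$ with the following property. Whenever $\|y'-y\|<\eta$ and $\|u_i'-u_i\|<\eta$ for all $i$, some control from
\[
V_\rho\cap\big(u_0'+\operatorname{span}\{u_1',\ldots,u_d'\}\big)
\]
generates a solution $w\in\cO$ of \eqref{red} with the free term $y'$. The set of those $y$ for which one can take $d=0$ is denoted by $\cT_0(\cO)$.
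\end{definition}

The sets $\cT(\cO)$ and $\cT_0(\cO)$ are open. For an affine system, a point $(z,v)\in L_\infty\times\cV$ is called regular if
\[
(I-\lambda T_\beta(z,v))\cL+A_\beta(z)\cV=\cL .
\]
Regular points form an open set, since surjectivity is stable under small perturbations of a bounded operator.

\begin{proposition}\label{real}
Let $(z_0,v_0)\in L_\infty\times\cV^0$, $J_\beta(z_0,v_0)<\rho^2$ and $w_0=\lambda F_\beta(z_0,v_0)\in\cO$. Put $y_N=z_0-w_0+\beta\theta_N$.

(i) If $v_0$ does not depend on $p$ and $I-\lambda T_\beta(z_0,v_0)$ is invertible on $\cL$, then $y_N\in\cT_0(\cO)$ for some $N$.

(ii) If the system is affine and $(z_0,v_0)$ is regular, then $y_N\in\cT(\cO)$ for some $N$.
\end{proposition}

\begin{proof}
In case (i) put $d=0$, $T'=T_\beta(z_0,v_0)$ and $Dh=T'h$; the variable $t$ below is then absent. In case (ii) write $A=A_\beta(z_0)$ and put
\[
T'h=T_\beta(z_0,v_0)h-A\big(\nabla_pv_0(s,p)h(s)\big).
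\]
In both cases $T'$ is an integral operator with kernel bounded by $Cg$, and so is compact. In case (ii) regularity gives $(I-\lambda T')\cL+A\cV=\cL$. The first summand is closed and has finite codimension, and $\cV^0$ is dense. Hence there are $v_1,\ldots,v_d\in\cV^0$ such that $Av_1,\ldots,Av_d$ span a complement of this summand. Put
\[
D(h,t)=T'h+\sum_{i=1}^dt_iAv_i,\qquad v^t=v_0+\sum_{i=1}^dt_iv_i,\qquad (h,t)\in\cL\times\R^d .
\]
In both cases the operator $(h,t)\mapsto h-\lambda D(h,t)$ is surjective. Let $L$ be a bounded right inverse of it.

Let $\pi$ be the radial projection of $\R^n$ onto the ball of radius
\[
M=1+\|w_0\|_\infty+|\lambda|C_0(3+\|z_0\|+\beta\vartheta)(1+\rho).
\]
For $|t|\le1$ define
\begin{align*}
\Theta(\xi,s,q,t)&=\int_{\R^n}H\big(\xi,s,p,v^t(s,p-q)\big)\,\varphi_\beta(p-z_0(s)-q)\,dp,\\
\cE(h,t)(\xi)&=\int_E\Theta(\xi,s,\pi h(s),t)\,d\omega(s).
\end{align*}
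In both cases $\Theta$ is continuously differentiable in $(q,t)$, and its gradient is bounded by $Cg(\xi,s)$ for $|q|\le M$, $|t|\le1$. So $\cE$ is continuous, $\lambda\cE(0,0)=w_0$, and
\[
|\cE(h,t)-\cE(0,0)-D(h,t)|(\xi)\le\int_E\epsilon(\xi,s,h(s),t)\,(|h(s)|+|t|)\,d\omega(s),
\]
where $\epsilon\le Cg$ and $\epsilon(\xi,s,q,t)\to0$ as $(q,t)\to0$. If $\|h\|+|t|\to0$, then $\epsilon(\xi,s,h(s),t)\to0$ in $L_2(\omega\times\omega)$ by dominated convergence. Therefore $D$ is the Fr\'echet derivative of $\cE$ at zero.

Consequently there is a closed ball $B_r\subset\cL$ of radius $r>0$ about zero on which the map
\[
Q(e)=\lambda\cE(Le)-w_0-\lambda D(Le)
\]
satisfies $\|Q(e)\|\le r/2$. We take $r$ so small that for $(h,t)\in L(B_r)$
\[
\|h\|\le1,\qquad |t|\le1,\qquad w_0+h\in\cO,\qquad J_\beta(z_0,v^t)\le\rho_1^2,
\]
where $\rho_1<\rho$ is a constant.

Suppose that the conclusion is false. Apply Definition \ref{stab} to $y_N$, the functions $v_i(\cdot,z_0+\beta\theta_N)$, $i=0,\ldots,d$, and $\eta=1/N$. We find $y_N'$ and $u_{i,N}'$ within distance $1/N$ of them such that no admissible control of the form $u_N^t=u_{0,N}'+\sum_it_iu_{i,N}'$ generates a solution in $\cO$ with the free term $y_N'$. Put
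\[
\cE_N(h,t)=G(y_N'+w_0+\pi h,\,u_N^t),\qquad Q_N(e)=\lambda\cE_N(Le)-w_0-\lambda D(Le).
\]
The functions $y_N'+w_0+\pi h$ form an equi-integrable set, and $D$ is compact. By Proposition \ref{comp}, the maps $Q_N$ are continuous and all sets $Q_N(B_r)$ lie in one compact convex set $\mathcal C$ containing zero.

Let $(h_N,t_N)\to(h,t)$ along some sequence $N\to\infty$. Apply Proposition \ref{aver}(i) with $z=z_0+\pi h$ and $\chi(s,\theta)=v^t(s,z_0(s)+\beta\theta)$. It gives
\[
\cE_N(h_N,t_N)\to\cE(h,t),\qquad \|u_N^{t_N}\|^2\to J_\beta(z_0,v^t).
\]
It follows that $Q_N\to Q$ uniformly on $\mathcal C\cap B_r$, and that for large $N$ we have $u_N^t\in V_\rho$ for all $(h,t)\in L(B_r)$. Thus for large $N$ the map $Q_N$ takes $\mathcal C\cap B_r$ into itself, and it has a fixed point $e$ by Schauder's theorem.

Let $(h,t)=Le$. Since $e=h-\lambda D(h,t)$, the equality $e=Q_N(e)$ means that
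\[
w_0+h=\lambda G(y_N'+w_0+\pi h,\,u_N^t).
\]
Here $\|y_N'+w_0+\pi h\|\le\|z_0\|+\beta\vartheta+2$. By \eqref{env} we obtain $\|h\|_\infty\le M$, that is, $\pi h=h$. So $w_0+h\in\cO$ solves \eqref{red} with the free term $y_N'$ and the control $u_N^t$. This is a contradiction.
\end{proof}

\begin{proposition}\label{nd}
Let $\cO\subset\cL$ be a bounded open set.

(i) If $\lambda\notin\Sigma$, then $\cS(\cO)\setminus\cT_0(\cO)$ is nowhere dense.

(ii) If the system is affine, then $\cS(\cO)\setminus\cT(\cO)$ is nowhere dense for every $\lambda$.
\end{proposition}

\begin{proof}
Let $y\in\cS(\cO)$, let $w\in\cO$ be a solution generated by $u\in V_\rho$, and let $\epsilon>0$. Choose $z'\in L_\infty$ close to $y+w$, and $u'\in\mathcal U$ close to $u$ with $\|u'\|<\rho$. We have
\[
F_\beta(z',u')=\int_{\R^n}G(z'+\beta\theta,u')\,d\gamma(\theta)\to G(z',u')\qquad\mbox{as }\beta\to0 .
\]
Since $G$ is continuous, $z'$ and $u'$ can be chosen so that for all sufficiently small $\beta$ the point $(z_0,v_0)=(z',u')$ satisfies
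\begin{equation}\label{near}
\lambda F_\beta(z_0,v_0)\in\cO,\qquad J_\beta(z_0,v_0)<\rho^2,\qquad \|z_0-\lambda F_\beta(z_0,v_0)-y\|+\beta\vartheta<\epsilon .
\end{equation}
For fixed $\beta$ and $(z_1,v_1)\in L_\infty\times\cV^0$, the relations \eqref{near} remain true at the points
\begin{equation}\label{line}
(z_0,v_0)=(1-\tau)(z',u')+\tau(z_1,v_1)
\end{equation}
with small real $\tau$. The last relation in \eqref{near} implies that $\|y_N-y\|<\epsilon$ for the free terms $y_N$ of Proposition \ref{real}.

Let us prove (i). Take $z_1=0$. Take $v_1=0$ if the system is affine, and $v_1=u'$ otherwise. By Proposition \ref{res}, $\beta$ can be chosen so that \eqref{near} holds and $I-\lambda T_\beta(0,v_1)$ is invertible. Along the line \eqref{line} the operator $I-\lambda T_\beta(z_0,v_0)$ is an entire function of $\tau$, invertible at $\tau=1$. Hence it is invertible for all small $\tau\ne0$. Proposition \ref{real}(i) gives a point of $\cT_0(\cO)$ within distance $\epsilon$ of $y$. Thus $\cS(\cO)\setminus\cT_0(\cO)$ lies in the boundary of the open set $\cT_0(\cO)$, and is nowhere dense.

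To prove (ii), consider two cases.

\emph{Case 1: there are arbitrarily small $\beta$ for which a regular point exists.} Fix such a $\beta$ for which \eqref{near} holds. As the regular points form an open set, there is a regular point $(z_1,v_1)\in L_\infty\times\cV^0$. The operator $I-\lambda T_\beta(z_1,v_1)$ has index zero. So there is a finite rank operator $P:\cL\to\cV$, vanishing on a complement of its kernel, such that $A_\beta(z_1)P$ maps this kernel isomorphically onto a complement of its range. Then along the line \eqref{line} the entire family
\[
I-\lambda T_\beta(z_0,v_0)+A_\beta(z_0)P
\]
is invertible at $\tau=1$, and hence for all small $\tau\ne0$. For these $\tau$ the point $(z_0,v_0)$ is regular. By Proposition \ref{real}(ii), $y$ belongs to the closure of $\cT(\cO)$, and we conclude as before.

\emph{Case 2: for all sufficiently small $\beta$ there are no regular points.} We show that $\cS(\cO)$ itself is nowhere dense. Suppose that it is dense in a ball $\|y-y_*\|<2r$. Fix $\beta<r/\vartheta$ for which there are no regular points. By Proposition \ref{hol}(ii), there is a separable closed subspace $X\subset L_\infty$ which contains the range of $F_\beta$ and is dense in $\cL$. Consider
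\[
\Phi:X\times\cV\to X,\qquad \Phi(z,v)=z-\lambda F_\beta(z,v).
\]
This map is entire: by the identity theorem, its holomorphic extension takes values in the complexification of $X$. The operator $T_\beta$ maps $X$ into itself and has a compact square, so $D_z\Phi=I-\lambda T_\beta$ is Fredholm on $X$.

The operator $D\Phi$ is nowhere surjective. Indeed, the subspace $(I-\lambda T_\beta)\cL+A_\beta\cV$ is closed in $\cL$, since it contains a closed subspace of finite codimension. If it contained $X$, the point would be regular. By Proposition \ref{sard2}, the range of $\Phi$ has empty interior in $X$.

On the other hand, let $y_0\in X$ and $\|y_0-y_*\|<r$. Then $\|y_0+\beta\theta_N-y_*\|<2r$. So there are $y_N'\in\cS(\cO)$ with $y_N'-y_0-\beta\theta_N\to0$. Let $w_N\in\cO$ and $u_N\in V_\rho$ satisfy $w_N=\lambda G(y_N'+w_N,u_N)$. By Proposition \ref{comp}, a subsequence of $\{w_N\}$ converges in $\cL$ to some $w\in L_\infty$. Proposition \ref{aver}(ii) gives $v\in\cV$ such that $w=\lambda F_\beta(y_0+w,v)$. In particular $w\in X$, and $\Phi(y_0+w,v)=y_0$. Thus the range of $\Phi$ contains the nonempty open subset $\{y_0\in X:\|y_0-y_*\|<r\}$ of $X$. This contradiction completes the proof.
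\end{proof}

\section{Approximation of the Set of Trajectories}

We return to the original variables and recall the families of controls used in \cite{src}. A finite $\Delta$-partition $\Gamma$ of $E$ is a finite partition into measurable sets of diameter at most $\Delta$. Let $V_\rho^\Gamma$ consist of the functions from $V_\rho$ which are constant on each set of $\Gamma$. Let $\Lambda$ be the set of nodes of a uniform partition of $[0,\alpha]$ with step $\delta$, and let $S_\sigma$ be a finite $\sigma$-net on the unit sphere of $\R^m$. The set
\[
V_\rho^{\alpha,\Gamma,\Lambda,\sigma}=\big\{u\in V_\rho^\Gamma:\ \mbox{each value of }u\mbox{ has the form }re,\ r\in\Lambda,\ e\in S_\sigma\big\}
\]
is finite. Denote by $\Z_\rho^\Gamma(y)$ and $\Z_\rho^{\alpha,\Gamma,\Lambda,\sigma}(y)$ the sets of trajectories generated by these two families. Both are subsets of $\Z_\rho(y)$. Let $\mathcal B(R)$ be the closed ball of radius $R$ about zero in $L_2(E;\R^n)$.

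\begin{theorem}\label{th1}
Let Conditions 2.A--2.C hold. There is an at most countable set $\Sigma\subset\R$ such that for every $\lambda\notin\Sigma$ and all $\rho,R,\varepsilon>0$ there is an open dense set $\mathcal Y\subset L_2(E;\R^n)$ with the following property. For each $y\in\mathcal Y$ there exist $\alpha_*,\Delta_*,\delta_*,\sigma_*>0$ such that
\[
\Z_\rho(y)\cap\mathcal B(R)\subset\Z_\rho^{\alpha,\Gamma,\Lambda,\sigma}(y)+\mathcal B(\varepsilon)
\]
whenever $\alpha\ge\alpha_*$, $\delta\le\delta_*$, $\sigma\le\sigma_*$ and $\Gamma$ is a finite $\Delta_*$-partition of $E$. The set $\Sigma$ has no finite limit points if the system is affine, and it is empty for sublinear and for Volterra kernels.
\end{theorem}

\begin{theorem}\label{th2}
Let Conditions 2.A--2.C hold and let the system be affine. For every $\lambda\in\R$ and all $\rho,R,\varepsilon>0$ there is an open dense set $\mathcal Y\subset L_2(E;\R^n)$ with the following property. For each $y\in\mathcal Y$ there exists $\Delta_*>0$ such that
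\[
\Z_\rho(y)\cap\mathcal B(R)\subset\Z_\rho^{\Gamma}(y)+\mathcal B(\varepsilon)
\]
for every finite $\Delta_*$-partition $\Gamma$ of $E$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
The statements about $\Sigma$ are contained in Proposition \ref{res}. Let $\cT_*$ stand for $\cT_0$ in the first theorem and for $\cT$ in the second. As in Section 2, free terms and controls are identified with elements of $\cL$.

Let $W_R(y)\subset W(y)$ correspond to $\Z_\rho(y)\cap\mathcal B(R)$. Its elements satisfy $\|w\|\le\|y\|+\|f(\cdot,0)\|_2+2R$. Cover $\cL$ by open balls $\cO_1,\cO_2,\ldots$ of diameter $(1-\kappa_0)\varepsilon$. For a fixed free term, two solutions from the same ball give trajectories at distance at most $\varepsilon$.

Call $y$ good if $W_R(y)$ is covered by finitely many balls $\cO_j$ for which $y\in\cT_*(\cO_j)$. Let $\mathcal Y$ be the interior of the set of good free terms, and let us show that it is dense. For every $y_*$ there is an integer $l$ such that
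\begin{equation}\label{cov}
W_R(y)\subset\cO_1\cup\ldots\cup\cO_l\qquad\mbox{whenever }\|y-y_*\|<1/l .
\end{equation}
Otherwise there would be $y_l\to y_*$ and $w_l\in W_R(y_l)$ lying outside the first $l$ balls. By Proposition \ref{comp}, a subsequence of $\{w_l\}$ would converge, and its limit would lie in none of the balls.

Remove from the ball $\|y-y_*\|<1/l$ the closures of the sets $\cS(\cO_j)\setminus\cT_*(\cO_j)$, $j\le l$. By Proposition \ref{nd}, what remains is open and dense in this ball, and by \eqref{cov} it consists of good free terms. Hence $y_*$ belongs to the closure of $\mathcal Y$.

Now fix $y\in\mathcal Y$. It suffices to show that, for all sufficiently fine discretizations, each of the finitely many balls in the definition of a good free term contains a solution generated by a control from the required family. Fix one such ball, and let $u_0,\ldots,u_d$ and $\eta$ be given by Definition \ref{stab}, with the controls written in the original variables.

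Let $P_\Gamma$ be the operator of averaging over the sets of $\Gamma$ with respect to Lebesgue measure. For every $u\in L_2$ we have $\|P_\Gamma u-u\|_2\to0$ as $\Delta\to0$, uniformly over all finite $\Delta$-partitions. Indeed, this is true for continuous $u$, and $P_\Gamma$ has norm at most one. For small $\Delta$ we can therefore take $u_i'=P_\Gamma u_i$ in Definition \ref{stab}. The resulting control belongs to $V_\rho^\Gamma$. This proves Theorem \ref{th2}.

In Theorem \ref{th1} we have $d=0$. Choose $\alpha_*$ so that the radial truncation $\bar u$ of $u_0$ at the level $\alpha_*$ satisfies $\|\bar u-u_0\|_2<\eta/3$. Choose $\Delta_*$ so that $\|P_\Gamma\bar u-\bar u\|_2<\eta/3$. For $\alpha\ge\alpha_*$, round the norm of each value of $P_\Gamma\bar u$ down to a point of $\Lambda$, and replace its direction by a nearest point of $S_\sigma$. This changes the function by at most $(\delta+\alpha_*\sigma)\mu(E)^{1/2}$, which is less than $\eta/3$ for small $\delta$ and $\sigma$. The resulting function $u_0'$ is within distance $\eta$ of $u_0$. By Definition \ref{stab} it is admissible, hence belongs to $V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$, and it generates a solution in the given ball.
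\end{proof}

The proof uses only one trajectory for each ball, so the approximating set of trajectories can always be taken finite. Intersecting the sets $\mathcal Y$ for $R=1/\varepsilon=1,2,\ldots$ and using Baire's theorem, we obtain a dense $G_\delta$ set of free terms for which the conclusion of the corresponding theorem holds for all $R$ and $\varepsilon$ simultaneously. In particular, for kernels which are bounded in the state, the Hausdorff convergence established in \cite{src} holds generically with no restriction on $\lambda$ and $\rho$.

\begin{corollary}\label{cor1}
Let Conditions 2.A and 2.B hold, and let $|K(\xi,s,x,u)|\le a(\xi,s)(1+|u|)$ with $a\in L_2(E\times E)$. For every $\lambda\in\R$ and $\rho>0$ there is a dense $G_\delta$ set of free terms $y\in L_2(E;\R^n)$ for which the Hausdorff distance in $L_2$ between $\Z_\rho(y)$ and $\Z_\rho^{\alpha,\Gamma,\Lambda,\sigma}(y)$ tends to zero as $\alpha\to\infty$ and $\Delta,\delta,\sigma\to0$.
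\end{corollary}

\begin{proof}
The kernel is sublinear, so $\Sigma=\emptyset$. The set $G(\cL\times V_\rho)$ is bounded in $L_\infty$. Hence $\Z_\rho(y)$ is bounded, and by Proposition \ref{comp} and Schauder's theorem every admissible control generates a trajectory. It remains to apply Theorem \ref{th1}.
\end{proof}

The absence of exceptional values in Theorem \ref{th2} allows one to impose equality constraints. Let $K'(s,x,u)\in\R^l$ be affine in $u$ and satisfy Conditions 2.B and 2.C. Consider the constraint
\begin{equation}\label{con}
\int_EK'(s,x(s),u(s))\,ds=\zeta .
\end{equation}

\begin{corollary}
Let the system be affine, let Conditions 2.A--2.C hold, and let $\lambda\in\R$, $\rho>0$. For all $(y,\zeta)$ from a dense $G_\delta$ subset of $L_2(E;\R^n)\times\R^l$ the following is true. If $x$ and $u\in V_\rho$ satisfy \eqref{sys} and \eqref{con}, and $\varepsilon>0$, then for every sufficiently fine partition $\Gamma$ there are $\tilde u\in V_\rho^\Gamma$ and $\tilde x$ which satisfy \eqref{sys} and \eqref{con} exactly, with $\|\tilde x-x\|_2\le\varepsilon$.
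\end{corollary}

\begin{proof}
Include $\lambda$ in the kernel and add to \eqref{sys} the equation
\[
x'(\xi)=y'(\xi)+\frac1{\mu(E)}\int_E\big[x'(s)-K'(s,x(s),u(s))\big]ds .
\]
Integration shows that it is solvable only if \eqref{con} holds with $\zeta=\int_Ey'(s)\,ds$, and in this case $x'=y'$ is a solution. Write $y'=\zeta/\mu(E)+y''$, where $y''$ has zero mean. The conclusion of Theorem \ref{th2} for the extended system holds for all $R$ and $\varepsilon$ on a residual set of triples $(y,\zeta,y'')$. By the Kuratowski--Ulam theorem, the section of this set at some $y''$ is residual.
\end{proof}

\section{Examples}

In all examples $E=[0,1]$, $f=0$ and $m=\lambda=\rho=1$. The first one shows that both theorems fail for some free terms, even if the kernel is Lipschitz continuous and bounded in the state.

\begin{example}\label{ex1}
Consider the affine system
\begin{align*}
x_1(\xi)&=-\frac{\xi^2}{2}+\int_0^\xi u(s)\,ds,\\
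x_2(\xi)&=\int_0^1\big[\min\{2|x_2(s)|,2\}+\min\{|x_1(s)|,1\}\big]ds .
\end{align*}
The function $x_2$ is a nonnegative constant. Either $x_2\ge2$, or $x_2=0$ and $x_1=0$. The second case occurs only for $u(s)=s$. Thus $x=0$ is a trajectory, but every trajectory generated by a piecewise-constant control is at distance at least $2$ from it.
\end{example}

For the next two examples, fix any sequence of discretizations with $\alpha\to\infty$ and $\Delta,\delta,\sigma\to0$. It involves countably many controls. Let $\mathcal N$ be the set of those $y$ for which $\int_0^1(y+u)\,ds=0$ holds with one of these controls. The set $\mathcal N$ is a countable union of closed hyperplanes, and so is meagre both in $L_2[0,1]$ and in $C[0,1]$.

\begin{example}\label{ex2}
The equation
\[
x(\xi)=y(\xi)+\int_0^1[x(s)+u(s)]\,ds
\]
is solvable if and only if $\int_0^1(y+u)\,ds=0$. If $\|y\|_2<1$ and $y\notin\mathcal N$, then $\Z_1(y)$ is nonempty, while all the approximating sets are empty. Hence the exceptional set $\Sigma$ cannot be omitted in Theorem \ref{th1}, and the values of the controls cannot be quantized in Theorem \ref{th2}.
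\end{example}

\begin{example}\label{ex3}
Let $\operatorname{sat}$ be the projection of $\R$ onto $[-1,1]$, and consider
\[
x(\xi)=y(\xi)+\int_0^1[\operatorname{sat}(x(s))+u(s)]\,ds .
\]
Corollary \ref{cor1} applies to this system. Let, however, $y$ be continuous with $\|y\|_\infty<1/4$. Then $x=y$ is a trajectory, generated by the constant control $-\int_0^1y\,ds$. Every trajectory has the form $y+c_0$ with a constant $c_0$, and $|c_0|\le3/4$ forces $\int_0^1(y+u)\,ds=0$. So for $y\notin\mathcal N$ all the approximating sets stay at distance at least $3/4$ from the trajectory $y$. Thus Theorem \ref{th1} is false if the free term is chosen generically in $C[0,1]$.

If $\int_0^1\operatorname{sat}(x(s))\,ds$ is replaced by $\operatorname{sat}\big(\int_0^1x(s)\,ds\big)$, the same argument applies to all $y\notin\mathcal N$ with $\|y\|_2<1/4$. The new operator is still compact, bounded and Lipschitz continuous. Hence Theorem \ref{th1} depends on the pointwise form of the Urysohn operator and does not follow from these properties.
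\end{example}

\section{Conclusions}

For a generic integrable free term and all $\lambda$ outside a countable set, the finite families of piecewise-constant controls approximate the bounded parts of the set of trajectories without smallness of the integral term, Lipschitz continuity of the kernel or uniqueness of trajectories. The approximation is internal, so every approximating function is an exact trajectory of an admissible control. For affine systems all values of $\lambda$, as well as equality constraints with a generic right-hand side, are covered once the values of the controls are allowed to vary continuously.

For a prescribed accuracy and a prescribed bound on the trajectories, the suitable free terms contain an open dense subset of $L_2$. They therefore include smooth functions arbitrarily close in $L_2$ to any given free term. The theorems give no rate of convergence, and genericity is understood in the sense of Baire category. Whether they remain true for almost every free term with respect to a nondegenerate Gaussian measure is not decided here.

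\end{document}
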